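\documentclass[letterpaper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\real}{\mathbb{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\nbrs}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\prox}{\mathbf{prox}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A short convergence proof and a corrected step-size\\
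for the randomized dual proximal gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we revisit the convergence theorem of Notarnicola and
Notarstefano for the asynchronous distributed dual proximal gradient. The
theorem is false as printed: its step-size rule $\alpha_i\le 1/L_i$ allows
almost sure divergence, because $L_i$ can be much smaller than the block
Lipschitz constant $\ell_i$ that it is meant to be. We prove the full
conclusion of the theorem for all step-sizes $\alpha_i<2/\ell_i$, and we show
that this bound cannot be raised at any node of any network. The proof works on
the Lagrangian and uses no gradients or subgradients. It applies one elementary
fact twice: a strongly convex function grows quadratically away from its
minimizer.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Dual methods allow a network of processors to minimize a sum of private costs
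by exchanging prices with their neighbors. They are most useful when a
processor can act without a common clock and can choose its step-size from
local data. An algorithm with both features is proposed by Notarnicola and
Notarstefano in \cite{NN}. Their main result, \cite[Theorem~4.2]{NN}, states
that the dual cost converges in probability to its optimal value whenever
\begin{equation}
\label{eq:printed}
0<\alpha_i\le\frac1{L_i},\qquad
L_i=\sqrt{\frac1{\sigma_i^2}+\sum_{j\in\nbrs_i}
\Big(\frac1{\sigma_i}+\frac1{\sigma_j}\Big)^2}.
\end{equation}
Here $\alpha_i$, $\sigma_i$ and $\nbrs_i$ are the step-size, the strong
convexity parameter and the set of neighbors of node $i$. The proof is omitted
in \cite{NN}. The argument, given in the longer version \cite{NNlong}, is a
reduction to randomized block-coordinate descent.

Complexity bounds for randomized coordinate descent are proved in
\cite{Nesterov} for smooth costs. In \cite{RT} they are extended to composite
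costs, and this is the result invoked in \cite{NN,NNlong}. Paper \cite{LuXiao}
sharpens the analysis by extending a potential function from \cite{Nesterov},
namely the cost plus a weighted squared distance to a minimizer. A compact
argument of the same type is given in \cite[Theorem~6]{LeeWright}. Almost sure
convergence of the iterates is studied in \cite{CP}, and in \cite{SalzoVilla}
it is obtained for step-sizes below twice the inverse block Lipschitz
constants.

The shortest earlier proofs that we know are those of \cite{LuXiao} and
\cite{LeeWright}. Both start from a block descent lemma and from the
subgradient optimality condition of the proximal step. To apply them here, one
first shows that the conjugates of the local costs are differentiable,
identifies their gradients, and proves that these are Lipschitz continuous. We
keep the potential function of \cite{Nesterov,LuXiao} and dispense with all of
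these steps.

We make two contributions. First, we give a self-contained convergence proof
based on the fact that an iteration consists of two strongly convex
minimizations. Quadratic growth gives one inequality for each, and together
they show that the active node lowers the potential by at least its own share
of the optimality gap. Pairing such inequalities is common in the analysis of
primal-dual methods, see, e.g., \cite{ChambollePock}, and one of the two is the
three-point inequality of \cite{ChenTeboulle}. What we offer is the shorter
derivation. Once the right constants are known, the convergence statements can
also be deduced from \cite{SalzoVilla}.

Second, we correct the step-size rule. The theorem cannot be proved as printed,
since \eqref{eq:printed} allows divergence on a star with $21$ nodes. We
replace \eqref{eq:printed} by a sharp local bound and add no other hypothesis.
The new bound covers \eqref{eq:printed} on graphs of maximum degree at most
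$3$. When all the $\sigma_i$ are equal, it covers \eqref{eq:printed} up to
degree $12$, and for any larger degree the printed theorem fails. We know of no
earlier report of this error.

Section~\ref{sec:setup} recalls the problem and the network model.
Section~\ref{sec:local} analyzes one local update, and Section~\ref{sec:async}
deduces the convergence theorem. Section~\ref{sec:examples} examines rule
\eqref{eq:printed}. The Appendix proves sharpness and is not used in the
convergence proof.

\paragraph*{Notation}
We write $I_X$ for the function equal to $0$ on $X$ and to $+\infty$ elsewhere,
$\varphi^*(u)=\sup_x\{u^Tx-\varphi(x)\}$, and
$\prox_{\alpha\varphi}(u)=\argmin_v\{\varphi(v)+\frac1{2\alpha}\|v-u\|^2\}$.
For $M$ positive definite, $\|v\|_M^2=v^TMv$, and $\varphi$ is $M$-strongly
convex if $\varphi-\frac12\|\cdot\|_M^2$ is convex. Two textbook facts
\cite{Rockafellar} make the algorithm well defined. A proper, closed, strongly
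convex function has exactly one minimizer, and the conjugate of a proper convex
function is proper, closed and convex.

\section{Problem set-up and network model}
\label{sec:setup}

As in \cite{NN}, the problem is
\[
\min_{x\in\real^d}\ \sum_{i=1}^n\big(f_i(x)+g_i(x)\big).
\]
The functions $f_i,g_i:\real^d\to\real\cup\{+\infty\}$ are proper and convex,
and $f_i$ is closed and $\sigma_iI$-strongly convex, with $\sigma_i>0$. The
pair $(f_i,g_i)$ belongs to node $i$ of a connected undirected graph $\GG$ on
$\{1,\dots,n\}$. Node $i$ keeps a copy $x_i$ of the decision variable. We set
$\bx=(x_1,\dots,x_n)$ and $\Sigma=\diag(\sigma_1I,\dots,\sigma_nI)$.

Nodes are woken by independent timers with a common exponential law, and each
update is completed before the next one begins. Only the resulting order of
activation matters.

\begin{assumption}[Uniform activation]
\label{ass:timers}
The nodes $i_1,i_2,\dots$ that wake up in succession are independent and
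uniformly distributed on $\{1,\dots,n\}$.
\end{assumption}

\section{Dual problem and local update}
\label{sec:local}

In this section we express the update of \cite{NN} through the Lagrangian and
prove the one estimate that we need.

\subsection{Dual problem derivation}

Node $i$ holds the block of multipliers
$y_i=((\lambda_i^j)_{j\in\nbrs_i},\mu_i)$, whose components lie in $\real^d$.
For $y=(y_1,\dots,y_n)$, the dual cost of \cite{NN} is
\[
\Gamma(y)=\sum_{i=1}^n\big(f_i^*(-u_i(y))+g_i^*(\mu_i)\big),\qquad
u_i(y)=\sum_{j\in\nbrs_i}(\lambda_i^j-\lambda_j^i)+\mu_i ,
\]
and the associated primal point $\bx(y)$ has blocks
\begin{equation}
\label{eq:primal}
x_i(y)=\argmin_{x_i}\big\{f_i(x_i)+u_i(y)^Tx_i\big\}.
\end{equation}
Put $A_i\bx=((x_i-x_j)_{j\in\nbrs_i},\,x_i)$ and $\psi_i(y_i)=g_i^*(\mu_i)$.
The minimum in \eqref{eq:primal} is finite and equals $-f_i^*(-u_i(y))$, so
$\dom\Gamma=\prod_i\dom\psi_i$. For $y\in\dom\Gamma$ define the Lagrangian
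\[
\LL(\bx,y)=\sum_{i=1}^n\big(f_i(x_i)+y_i^TA_i\bx-\psi_i(y_i)\big),
\]
which is $\Sigma$-strongly convex in $\bx$. Since
$\sum_iy_i^TA_i\bx=\sum_iu_i(y)^Tx_i$, we have
\begin{equation}
\label{eq:dual}
-\Gamma(y)=\min_{\bx}\LL(\bx,y)=\LL(\bx(y),y).
\end{equation}

The following hypothesis is part of \cite[Theorem~4.2]{NN}. We do not need the
constraint qualification that is also assumed in \cite{NN}.

\begin{assumption}[Dual solvability]
\label{ass:min}
The function $\Gamma$ has a minimizer $y^\star$.
\end{assumption}

\subsection{Local proximal update}

When node $i$ wakes up, it uses $\bx=\bx(y)$ to compute
\begin{equation}
\label{eq:update}
\lambda_i^{j+}=\lambda_i^j+\alpha_i(x_i-x_j)\quad(j\in\nbrs_i),\qquad
\mu_i^+=\prox_{\alpha_ig_i^*}(\mu_i+\alpha_ix_i).
\end{equation}
By completing the square in each component, this is the same as
\begin{equation}
\label{eq:prox}
y_i^+=\argmin_v\Big\{h_i(v)+\frac{\|v-y_i\|^2}{2\alpha_i}\Big\},\qquad
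h_i(v):=\psi_i(v)-v^TA_i\bx(y).
\end{equation}
In particular $y_i^+\in\dom\psi_i$. We write $T_iy$ for $y$ with its $i$-th
block replaced by $y_i^+$.

The admissible step-sizes depend on the largest eigenvalue $\ell_i$ of the
matrix
\[
H_i=\frac1{\sigma_i}\mathbf 1\mathbf 1^T
+\diag\big((1/\sigma_j)_{j\in\nbrs_i},\,0\big)
\]
of order $|\nbrs_i|+1$, where $\mathbf 1$ is the all-ones vector. Indeed, for
$s=((s^j)_{j\in\nbrs_i},s^0)$,
\begin{equation}
\label{eq:ell}
\|A_i^Ts\|_{\Sigma^{-1}}^2
=\frac1{\sigma_i}\Big\|s^0+\sum_{j\in\nbrs_i}s^j\Big\|^2
+\sum_{j\in\nbrs_i}\frac{\|s^j\|^2}{\sigma_j}
=s^T(H_i\otimes I)s\le\ell_i\|s\|^2 .
\end{equation}

\begin{remark}
Node $i$ can compute $\ell_i$ from the same local data as $L_i$. It may also
use the explicit bound
$\ell_i\le(|\nbrs_i|+1)/\sigma_i+\max_{j\in\nbrs_i}1/\sigma_j$.
\end{remark}

\subsection{Update analysis}

\begin{lemma}[Quadratic growth]
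\label{lem:growth}
If $p$ minimizes a proper $M$-strongly convex function $\varphi$, then
$\varphi(v)\ge\varphi(p)+\frac12\|v-p\|_M^2$ for all $v$.
\end{lemma}

\begin{proof}
For $0<\tau<1$,
\[
0\le\varphi(p+\tau(v-p))-\varphi(p)
\le\tau\big(\varphi(v)-\varphi(p)\big)-\tfrac12\tau(1-\tau)\|v-p\|_M^2 .
\]
Divide by $\tau$ and let $\tau\to0$.
\end{proof}

For step-sizes $0<\alpha_i<2/\ell_i$, let
$\theta=\min\{1,\,2-\max_i\alpha_i\ell_i\}\in(0,1]$ and
\[
V(y)=\frac{\Gamma(y)-\Gamma(y^\star)}{\theta}
+\sum_{i=1}^n\frac{\|y_i-y_i^\star\|^2}{2\alpha_i}\ \ge 0 .
\]
For $\alpha_i=1/\ell_i$ this is the potential of \cite{Nesterov,LuXiao}.

\begin{lemma}[One step]
\label{lem:step}
For every $y\in\dom\Gamma$ we have $\Gamma(T_iy)\le\Gamma(y)$ for all $i$, and
\begin{equation}
\label{eq:key}
\Gamma(y)-\Gamma(y^\star)\le\sum_{i=1}^n\big(V(y)-V(T_iy)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bx=\bx(y)$. By \eqref{eq:dual}, the gap is at most a sum of local shares:
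\begin{equation}
\label{eq:shares}
\Gamma(y)-\Gamma(y^\star)\le\LL(\bx,y^\star)-\LL(\bx,y)
=\sum_{i=1}^n\big(h_i(y_i)-h_i(y_i^\star)\big).
\end{equation}
Fix $i$ and put $s=y_i^+-y_i$, $q=\|s\|^2/(2\alpha_i)$ and
$\delta=h_i(y_i)-h_i(y_i^+)$. Lemma~\ref{lem:growth}, applied to
\eqref{eq:prox}, gives for all $v$
\begin{equation}
\label{eq:first}
h_i(y_i)-h_i(v)\le\delta-q+\frac{\|y_i-v\|^2-\|y_i^+-v\|^2}{2\alpha_i}.
\end{equation}
The choice $v=y_i$ shows that $\delta\ge2q$. Lemma~\ref{lem:growth}, applied to
\eqref{eq:dual}, gives for all $e\in\real^{nd}$
\[
\LL(\bx+e,T_iy)=\LL(\bx+e,y)+\delta+s^TA_ie
\ge-\Gamma(y)+\delta+\tfrac12\|e\|_\Sigma^2+s^TA_ie .
\]
The sum of the last two terms is at least
$-\frac12\|A_i^Ts\|_{\Sigma^{-1}}^2$, hence at least
$-\alpha_i\ell_iq\ge-(2-\theta)q$ by \eqref{eq:ell}. Minimizing over $e$, we
obtain
\begin{equation}
\label{eq:second}
\Gamma(y)-\Gamma(T_iy)\ge\delta-(2-\theta)q
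=\theta(\delta-q)+(1-\theta)(\delta-2q)\ge\theta(\delta-q)\ge0 .
\end{equation}
By \eqref{eq:first} with $v=y_i^\star$ and by \eqref{eq:second}, the $i$-th
share in \eqref{eq:shares} is at most $V(y)-V(T_iy)$.
\end{proof}

\section{Asynchronous distributed dual proximal gradient}
\label{sec:async}

In this section we pass from one update to the whole run. A change of $y_i$
affects $u_k(y)$ only for $k\in\nbrs_i\cup\{i\}$, and in
\cite[Algorithm~2]{NN} exactly these nodes recompute their primal variables.
Thus the stored primal point is always $\bx(y)$, and the network evolves as in
Algorithm~\ref{alg:async}.

\begin{algorithm}[ht]
\caption{Asynchronous dual proximal gradient of \cite{NN}, network view}
\label{alg:async}
\begin{algorithmic}[0]
\State \textbf{Initialization:} $y(0)=y_0$, and each node $k$ computes $x_k(y_0)$
\For{$t=1,2,\dots$}
\State node $i_t$ performs \eqref{eq:update}, so that $y(t)=T_{i_t}y(t-1)$
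\State each node $k\in\nbrs_{i_t}\cup\{i_t\}$ computes $x_k(y(t))$ and sends it
to its neighbors
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $f_i$ and $g_i$ be as in Section~\ref{sec:setup}, let
Assumptions~\ref{ass:timers} and~\ref{ass:min} hold, and let
$0<\alpha_i<2/\ell_i$ for all $i$. Then, for every initial condition $y_0$,
$\Gamma(y(t))\to\Gamma(y^\star)$ almost surely. In particular, for all
$\varepsilon>0$ and $\rho\in(0,1)$ there is $\bar t$ such that
\[
\Prob\big(\Gamma(y(t))-\Gamma(y^\star)\le\varepsilon\big)\ge1-\rho
\qquad\text{for all }t\ge\bar t .
\]
If $\Gamma(y_0)<\infty$, then
$\E[\Gamma(y(t))]-\Gamma(y^\star)\le nV(y_0)/(t+1)$, and one can take
$\bar t=nV(y_0)/(\varepsilon\rho)$.
\end{theorem}

\begin{proof}
Let $\Gamma(y_0)<\infty$. Each $y(t)$ takes finitely many values, all in
$\dom\Gamma$, and $i_{t+1}$ is uniform and independent of the past. Writing
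$\Delta_t=\Gamma(y(t))-\Gamma(y^\star)\ge0$, we get from \eqref{eq:key}
\[
\E[\Delta_t]\le n\,\E\big[V(y(t))-V(y(t+1))\big],
\qquad\text{hence}\qquad
\sum_{t\ge0}\E[\Delta_t]\le nV(y_0).
\]
So $\sum_t\Delta_t$ is almost surely finite, and $\Delta_t\to0$. Since
$\Delta_t$ is nonincreasing, $(t+1)\E[\Delta_t]\le nV(y_0)$, and Markov's
inequality gives the value of $\bar t$.

If $\Gamma(y_0)=\infty$, condition on the activations up to the first time at
which every node has woken. This time is almost surely finite, the state then
lies in $\dom\Gamma$, and the later activations are again independent and
uniform. The first case therefore gives almost sure convergence.
\end{proof}

In \cite{NN}, convergence in probability to $y^\star$ is defined by the
probability bound in Theorem~\ref{thm:main}. The iterates need not approach a
prescribed minimizer, because $\Gamma$ is unchanged when the same vector is
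added to $\lambda_i^j$ and $\lambda_j^i$. They do approach some minimizer, by
the standard quasi-Fej\'er argument of \cite{CP}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, $y(t)$ converges almost surely
to a (random) minimizer of $\Gamma$.
\end{corollary}

\begin{proof}
As above we may assume $\Gamma(y_0)<\infty$. Let
$\|y\|_W^2=\sum_i\|y_i\|^2/\alpha_i$. For any minimizer $w$, inequality
\eqref{eq:key} with $y^\star=w$ shows that $V(y(t))$ is a nonnegative
supermartingale, so it converges almost surely. Since $\Delta_t\to0$, the
distance $\|y(t)-w\|_W$ converges too. With probability one this holds for all
$w$ in a countable dense set of minimizers, and hence for all minimizers by the
triangle inequality. Then $y(t)$ is bounded and has a cluster point $w$, which
is a minimizer because $\Gamma$ is closed. For this $w$ the limit of
$\|y(t)-w\|_W$ is zero.
\end{proof}

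\begin{remark}[Synchronous algorithm]
\label{rem:sync}
In \cite[Algorithm~1]{NN} all nodes perform \eqref{eq:update} at once, with a
common step-size $\alpha$. This is a single-block update $T$, with $A$ the
stack of the $A_i$ and $\psi(y)=\sum_i\psi_i(y_i)$. The proof of
Lemma~\ref{lem:step} applies unchanged, with $\ell=\|A\Sigma^{-1}A^T\|$. For
$\alpha\le1/\ell$, inequality \eqref{eq:key} reads
$2\alpha(\Gamma(Ty)-\Gamma(y^\star))\le\|y-y^\star\|^2-\|Ty-y^\star\|^2$.
Summing from $y_0\in\dom\Gamma$ and using monotonicity gives
$\Gamma(y(t))-\Gamma(y^\star)\le\|y_0-y^\star\|^2/(2\alpha t)$.
\end{remark}

\section{Examples and comparison of step-sizes}
\label{sec:examples}

In this section we show why rule \eqref{eq:printed} has to be changed. In
\cite[Lemma~V.8]{NNlong}, $L_i$ is claimed to be a block Lipschitz constant for
the gradient of the smooth part of $\Gamma$. The computation treats $u_i(y)$ as
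a $1$-Lipschitz function of $y_i$. Since $u_i(y)$ sums the $|\nbrs_i|+1$
components of $y_i$, its Lipschitz constant is in fact $\sqrt{|\nbrs_i|+1}$.

All the instances below and in the Appendix satisfy the constraint
qualification of \cite{NN}: the relative interiors of $\dom\sum_if_i$ and
$\dom\sum_ig_i$ both contain $0$.

\begin{example}[Divergence under \eqref{eq:printed}]
Let $d=1$ and let $\GG$ be the star with center $1$ and leaves $2,\dots,21$.
Take $f_1(x)=x^2/2$, take $f_j(x)=x^2/2+I_{\{0\}}(x)$ at the leaves, and let
$g_i=0$ for all $i$. Then $\sigma_i=1$, $L_1=9$, and $L_j=\sqrt5$ at the
leaves. Rule \eqref{eq:printed} allows $\alpha_1=1/9$ together with any
$0<\alpha_j\le1/200$.

Start with $\lambda_1^2=1$ and all other multipliers equal to zero. Since
$g_i^*=I_{\{0\}}$, every $\mu_i$ stays zero. The leaves always have $x_j=0$,
and
\[
x_1=-\sum_{j=2}^{21}(\lambda_1^j-\lambda_j^1),\qquad
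\Gamma(y)=\tfrac12x_1^2,\qquad \min\Gamma=\Gamma(0)=0 .
\]
By \eqref{eq:update}, an update of the center multiplies $x_1$ by
$1-20/9=-11/9$, and an update of leaf $j$ multiplies it by $1-\alpha_j$. The
strong law of large numbers gives, almost surely,
\[
\lim_{t\to\infty}\frac{\log|x_1(y(t))|}{t}
=\frac1{21}\log\Big(\frac{11}9\prod_{j=2}^{21}(1-\alpha_j)\Big)
\ge\frac1{21}\log\Big(\frac{11}9\cdot\frac9{10}\Big)>0 .
\]
Thus $\Gamma(y(t))\to\infty$ almost surely, contrary to
\cite[Theorem~4.2]{NN}.

Requiring $\alpha_i=1/L_i$ at every node does not help. Join all the leaves to
one more node, with $f=I_{\{0\}}$, $g=0$ and $\sigma=1/200$. Its updates change
nothing, $L_1$ is still $9$, and now $1/L_j<1/200$ for $j=2,\dots,21$. The same
computation applies, with $1/22$ in place of $1/21$.
\end{example}

\begin{example}[Synchronous step-size]
The rule $\alpha\le(\sum_i1/\sigma_i)^{-1}$ of \cite[Theorem~3.6]{NN} fails as
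well, and Remark~\ref{rem:sync} replaces it. Take two adjacent nodes with
$d=1$, $f_i(x)=x^2/2$, $g_i=0$, $\mu_i=0$ and $\alpha=1/2$. For
$r=\lambda_1^2-\lambda_2^1$ we have $x_1=-r$, $x_2=r$ and $\Gamma=r^2$. One
iteration maps $r$ to $r-4\alpha r=-r$, so the cost never decreases.
\end{example}

The next result determines on which networks the printed theorem is true.

\begin{proposition}
\label{prop:compare}
Fix $\GG$, with $n\ge2$, and fix $\sigma_1,\dots,\sigma_n$.
\begin{enumerate}
\item[(i)] If $\ell_i<2L_i$ for all $i$, then \cite[Theorem~4.2]{NN} holds as
printed. If $\ell_k>2L_k$ for some $k$, then it fails for some costs, initial
condition and step-sizes satisfying \eqref{eq:printed}.
\item[(ii)] The first case occurs if all degrees are at most $3$.
\item[(iii)] If all the $\sigma_i$ are equal, the first case occurs when all
degrees are at most $12$, and the second case occurs otherwise.
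\end{enumerate}
\end{proposition}

\begin{proof}
Item (i) follows from Theorem~\ref{thm:main} and from
Proposition~\ref{prop:sharp} with $\alpha_k=1/L_k$. For (ii), $H_i$ is positive
definite of order at least $2$, so the Cauchy--Schwarz inequality gives
\[
\ell_i<\tr H_i=\frac1{\sigma_i}+\sum_{j\in\nbrs_i}
\Big(\frac1{\sigma_i}+\frac1{\sigma_j}\Big)\le\sqrt{|\nbrs_i|+1}\;L_i .
\]
For (iii), rescale so that $\sigma_i=1$, and let $m=|\nbrs_i|$. On the span of
$(1,\dots,1,0)$ and $(0,\dots,0,1)$, the matrix $H_i$ has trace $m+2$ and
determinant $1$. On the orthogonal complement it is the identity. Hence
$\ell_i>1$ and $\ell_i+1/\ell_i=m+2$. Since $L_i^2=4m+1$,
\[
\ell_i^2-4L_i^2=m(m-12)-2-\ell_i^{-2},
\]
which is negative for $m\le12$ and positive for $m\ge13$.
\end{proof}

On a network with $\max_i\ell_i/L_i$ exactly equal to $2$,
Theorem~\ref{thm:main} covers all of \eqref{eq:printed} except the endpoint
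$\alpha_i=1/L_i=2/\ell_i$. We make no claim about that endpoint.

\section{Conclusions}
\label{sec:conclusions}

We have proved convergence of the asynchronous dual proximal gradient from the
two minimizations that define it. One quadratic growth inequality for each
gives \eqref{eq:key}, and a telescoping sum gives almost sure convergence with
an $O(1/t)$ bound on the expected gap. The step-size rule printed in \cite{NN}
is not valid in general. The rule $\alpha_i<2/\ell_i$ uses the same local
information and is valid on every network.

\appendix

\section{Sharpness of the step-size bound}

We use the subharmonicity of Lyapunov exponents, an idea found in
\cite{Herman}. We need three classical facts from \cite{Ransford}.
\begin{enumerate}
\item[(a)] If $P$ is a matrix polynomial, then $\log\|P(\beta)\|$ is
subharmonic in $\beta\in\mathbb C$.
\item[(b)] Finite positive combinations and nonincreasing limits of subharmonic
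functions are subharmonic.
\item[(c)] If $\gamma$ is subharmonic on $\mathbb C$, then
$\limsup\gamma(\beta)=\gamma(0)$ as $\beta\to0$ through positive reals. That
is, a segment is non-thin at its endpoint \cite[Section~3.8]{Ransford}.
\end{enumerate}

\begin{proposition}
\label{prop:sharp}
Fix $\GG$, the parameters $\sigma_i$, a node $k$ and $\alpha_k>2/\ell_k$. Let
$d=1$, $f_i(x)=\sigma_ix^2/2$ and $g_i=I_{\{0\}}$. There are arbitrarily small
$\beta>0$ with the following property. If $\alpha_i=\beta$ for all $i\ne k$,
then for some $y_0$ the cost $\Gamma(y(t))$ does not converge in probability to
$\min\Gamma=0$.
\end{proposition}

\begin{proof}
Here $\psi_i=0$ and $\bx(y)=-\Sigma^{-1}\sum_iA_i^Ty_i$. Put
$\xi=\Sigma^{1/2}\bx(y)$, so that $\Gamma(y)=\frac12\|\xi\|^2$. Every
$\xi\in\real^n$ arises from a suitable choice of the $\mu_i$. An update of node
$i$ multiplies $\xi$ by
\[
M_i=I-\alpha_iB_i,\qquad B_i=\Sigma^{-1/2}A_i^TA_i\Sigma^{-1/2}.
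\]
The matrix $B_i$ is positive semidefinite, and its spectral norm is $\ell_i$ by
\eqref{eq:ell}. Regard $P_t=M_{i_t}\cdots M_{i_1}$ as a polynomial in
$\beta\in\mathbb C$, and set
\[
\gamma_m(\beta)=2^{-m}\,\E\log\|P_{2^m}(\beta)\| .
\]
By submultiplicativity of the norm, $\gamma_{m+1}\le\gamma_m$. So
$\gamma=\lim_m\gamma_m$ is subharmonic by (a) and (b).

For $\beta=0$ we have $P_t=M_k^N$, where $N$ counts the activations of $k$ and
has mean $t/n$. Since $M_k$ is symmetric with norm $\alpha_k\ell_k-1>1$, we get
$\gamma(0)=\frac1n\log(\alpha_k\ell_k-1)>0$. By (c), there are arbitrarily
small real $\beta>0$ with $\gamma(\beta)>0$.

Fix such a $\beta$ and let $C=\max_i\log\|M_i\|>0$. Since
$\log\|P_t\|\le Ct$, for every $m$ we have
\[
0<\gamma(\beta)\le\gamma_m(\beta)\le C\,\Prob\big(\|P_{2^m}\|>1\big).
\]
Hence some column of $P_t$ does not tend to zero in probability. Choose $y_0$
so that $\xi$ starts at the corresponding unit vector.
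\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{NN}
I.~Notarnicola and G.~Notarstefano, ``Randomized dual proximal gradient for
large-scale distributed optimization,'' arXiv:1609.05713, 2016.

\bibitem{NNlong}
I.~Notarnicola and G.~Notarstefano, ``Asynchronous distributed optimization via
randomized dual proximal gradient,'' arXiv:1509.08373.

\bibitem{Nesterov}
Yu.~Nesterov, ``Efficiency of coordinate descent methods on huge-scale
optimization problems,'' \emph{SIAM J. Optim.}, vol.~22, 2012.

\bibitem{RT}
P.~Richt\'arik and M.~Tak\'a\v{c}, ``Iteration complexity of randomized
block-coordinate descent methods for minimizing a composite function,''
\emph{Math. Program.}, vol.~144, 2014.

\bibitem{LuXiao}
Z.~Lu and L.~Xiao, ``On the complexity analysis of randomized block-coordinate
descent methods,'' \emph{Math. Program.}, vol.~152, 2015. arXiv:1305.4723.

\bibitem{LeeWright}
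C.-p.~Lee and S.~J. Wright, ``First-order algorithms converge faster than
$O(1/k)$ on convex problems,'' in \emph{Proc. ICML}, 2019. Numbering as in
arXiv:1812.08485.

\bibitem{CP}
P.~L. Combettes and J.-C. Pesquet, ``Stochastic quasi-Fej\'er block-coordinate
fixed point iterations with random sweeping,'' \emph{SIAM J. Optim.}, vol.~25,
2015.

\bibitem{SalzoVilla}
S.~Salzo and S.~Villa, ``Parallel random block-coordinate forward-backward
algorithm: a unified convergence analysis,'' \emph{Math. Program.}, vol.~193,
2022. arXiv:1906.07392.

\bibitem{ChambollePock}
A.~Chambolle and T.~Pock, ``A first-order primal-dual algorithm for convex
problems with applications to imaging,'' \emph{J. Math. Imaging Vision},
vol.~40, 2011.

\bibitem{ChenTeboulle}
G.~Chen and M.~Teboulle, ``Convergence analysis of a proximal-like minimization
algorithm using Bregman functions,'' \emph{SIAM J. Optim.}, vol.~3, 1993.

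\bibitem{Rockafellar}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Herman}
M.~R. Herman, ``Une m\'ethode pour minorer les exposants de Lyapounov et
quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et
de Moser sur le tore de dimension 2,'' \emph{Comment. Math. Helv.}, vol.~58,
1983.

\bibitem{Ransford}
T.~Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge University
Press, 1995.

\end{thebibliography}
}

\end{document}
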